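# Zeroth-Order Distributed Resource Allocation: A Universal Rate per Measurement and the Optimal Deterministic Trade-off with Communication

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies how many cost measurements a network of generators needs in order to share a demand optimally. Decisions are scalar and have no capacity limits, costs are smooth and strongly convex, measurements are exact, and the graph is fixed, undirected and connected. Let $\kappa$ and $\chi$ be the condition numbers given by known bounds on the curvatures and on the Laplacian spectrum. We design a deterministic algorithm that measures costs only at dispatches that meet the demand. It reaches relative accuracy $\varepsilon$ with $O(\ln(\kappa/\varepsilon))$ measurements per generator, so its linear rate per measurement is an absolute constant. We also determine how measurements trade against communication. With $q\ln(1/\varepsilon)$ measurements per generator and vector messages, the optimal worst-case number of rounds for deterministic algorithms is $\Theta(\sqrt\chi\,(1+\ln\kappa/\ln q)\ln(1/\varepsilon))$, provided that $\kappa,\chi,q$ exceed absolute constants and $\varepsilon$ is polynomially small in $\kappa q$.**

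## I. INTRODUCTION

In distributed resource allocation (DRA), generators divide a demand at least total cost while communicating only with their neighbors. If the cost and emission curves are unknown, they must be learned from measurements. An algorithm then spends two resources: measurements and communication rounds.

For a central planner, the selection method of Frederickson and Johnson [2] and the scaling method of Hochbaum [3] solve separable convex allocation problems with a number of evaluations that involves no condition number. These methods use exact global information and may evaluate each cost without regard to the demand.

The standard distributed guarantees depend polynomially on $\kappa$ [4]–[7]. The best general one known to us is due to Yarmoshik et al. [7]. For DRA it gives $O(\sqrt\kappa\ln(1/\varepsilon))$ gradient calls and $O(\sqrt{\kappa\chi}\ln(1/\varepsilon))$ rounds. For general coupled constraints, their method is optimal in both resources at once among linear-span methods. Consensus has also been combined with bisection on the price [8]. If only cost values are available, however, every trial price requires an inner search.

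Luan, Wen and Zheng [1] gave a zeroth-order method whose iterates always meet the demand. Their Theorem 1 proves linear convergence with a factor no smaller than $1-1/(64\kappa\chi^2)$. This corresponds to $O(\kappa\chi^2\ln(1/\varepsilon))$ evaluations and rounds. The perturbed points at which that method evaluates the costs do not meet the demand.

This paper improves that theorem by means of a different algorithm, and makes three contributions. First, the rate per measurement becomes independent of $\kappa$, $\chi$ and the network size, and every measurement is taken at a balanced dispatch. Second, one parameter exchanges measurements for communication. Even with the fewest measurements, the factor $\sqrt\kappa$ in the round count of [7] drops to $\ln\kappa$ for $\varepsilon\le1/\kappa$. Third, the exchange is shown to be order-optimal for deterministic algorithms, in the range stated in the abstract. In particular, no such algorithm is optimal in both resources.

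Section II collects the tools and states the model. Section III gives the algorithm, its analysis and the lower bounds. Section IV contains examples, and Section V concludes.

*Notation.* For $v\in\mathbb R^N$, let $\langle v\rangle=\frac1N\sum_iv_i$ and $\|v\|_N=\|v\|/\sqrt N$, where $\|\cdot\|$ is the Euclidean norm. The entrywise absolute value is $|v|$, so $\langle|v|\rangle\le\|v\|_N$. The all-ones vector is $\mathbf 1$. For an array $(z_{ij})$, $z_{\cdot j}$ is its $j$th column. The symbols $C,C_0,C_1,c_0,q_0$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, are positive and absolute.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Preliminaries

The $N\ge2$ generators are the nodes of a graph $\mathcal G$ with Laplacian $L$.

*Assumption 1:* $\mathcal G$ is fixed, undirected and connected. The nonzero eigenvalues of $L$ lie in a known interval $[\sigma_1,\sigma_2]$, where $\sigma_1>0$ and $\chi=\sigma_2/\sigma_1\ge2$.

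The first lemma is the usual Chebyshev acceleration of averaging; see [6].

*Lemma 1:* For $\eta\in(0,1)$ there is a matrix $P$, applicable in $n_P=\lceil\frac12\sqrt\chi\ln(2/\eta)\rceil$ rounds, such that $P\mathbf 1=\mathbf 1$, $\mathbf 1^TP=\mathbf 1^T$, $\|P\|\le1$, and
$$\|Pv-\langle v\rangle\mathbf 1\|_N\le\eta\|v-a\mathbf 1\|_N\qquad(v\in\mathbb R^N,\ a\in\mathbb R).\tag{1}$$

*Proof:* Take the Chebyshev polynomial of degree $n_P$ for $[\sigma_1,\sigma_2]$, normalized to equal 1 at 0, and evaluate it at $L$. On that interval its modulus is at most $2\big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\big)^{n_P}\le2e^{-2n_P/\sqrt\chi}\le\eta$. ■

*Lemma 2:* The nodes can be partitioned into teams of two or three whose members are within distance two of each other.

*Proof:* Root a spanning tree. While at least four nodes remain, take a deepest leaf. Remove it together with a sibling if it has one, and together with its parent otherwise. Each removal leaves a tree. The last two or three nodes form the final team. ■

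The next lemma serves only to shorten messages. It combines the dyadic decomposition used in quantile sketches [9] with the polynomial construction of nearly orthogonal vectors [10].

*Lemma 3:* For integers $J,K\ge2$ there are vectors $\phi_0,\dots,\phi_J$ and $\psi_0,\dots,\psi_{J+1}$ of dimension $O(K^2\ln^6J)$ such that $\phi_j^T\psi_{j'}$ is within $1/K$ of 1 if $j'\le j$, and within $1/K$ of 0 otherwise.

*Proof:* Let $\beta=\lceil\log_2(J+2)\rceil$ and choose a prime $p\in[K\beta^3,2K\beta^3]$. Assign distinct polynomials of degree at most $\beta$ over $\mathbb F_p$ to the proper dyadic blocks $U$ of $\{0,\dots,2^\beta-1\}$. Let $e_U\in\mathbb R^{p^2}$ be the indicator of the graph of the assigned polynomial, divided by $\sqrt p$. These unit vectors have pairwise inner products in $[0,\beta/p]$.

Write $\{0,\dots,j\}$ as a disjoint union of at most $\beta$ blocks, and let $\phi_j$ be the sum of their vectors. Let $\psi_{j'}$ be the sum over the $\beta$ blocks containing $j'$. The two sums share one block if $j'\le j$, and none otherwise. All other products total at most $\beta^3/p\le1/K$. ■

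### B. Problem Formulation

As in [1], let $f_i$ be a fixed weighted sum of the economic and environmental costs of generator $i$. The problem is
$$\min_{x\in\mathbb R^N}\ f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=D.\tag{2}$$
A dispatch satisfying the constraint is called *balanced*. A balanced $x(0)$ is given.

*Assumption 2:* Each $f_i:\mathbb R\to\mathbb R$ is $l_1$-strongly convex and $l_2$-smooth, with $l_1,l_2$ known.

Put $\kappa=l_2/l_1$. By enlarging $l_2$ we assume $\kappa\ge441$, which affects only absolute constants. The motivating costs in [1] are quadratic, but the convergence proof there uses only these curvature bounds. Our upper and lower bounds concern this whole class.

In a *communication round*, neighbors exchange vectors of real numbers. In a *measurement period*, the generators operate at a balanced dispatch $x$, and generator $i$ observes the exact value $f_i(x_i)$ and nothing else.

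Let $x^*$ solve (2). An algorithm is *$\varepsilon$-accurate* if, given $R$, it returns $\hat x$ with $\|\hat x-x^*\|_N\le\varepsilon R$ whenever $\|x(0)-x^*\|_N\le R$.

## III. MAIN RESULTS

In the algorithm and the proofs, costs are divided by $l_1$, so that $l_1=1$ and $l_2=\kappa$.

### A. Distributed Optimization Algorithm Design

Choose $\delta_0>0$ and an integer $K$ with $441\le K\le\kappa$. Set
$$\eta=\kappa^{-18},\quad J=\lceil\kappa^7\rceil,\quad n=\lceil14\ln\kappa/\ln K\rceil,\quad n'=\lceil9\log_2\kappa\rceil.$$
Fix $P$, the teams and the vectors of Lemmas 1–3 in advance. Give each generator a partner in its team.

Stage $k=0,1,\dots$ maps a base dispatch $x=x^k$ to $x^{k+1}$, starting from $x^0=x(0)$. It uses $\delta=\delta_0\kappa^{-k-4}$.

To *probe* an interval $I_i$ with $K'$ cells, generator $i$ divides it into $K'$ equal cells and measures $f_i(x_i+\xi)$ at their $K'+1$ endpoints $\xi$. Team members take turns. While $i$ deviates from the base dispatch by $\xi$, its partner deviates by $-\xi$, and any third member stays at its base value. A network-wide probe thus takes at most $3(K'+1)$ periods, after two rounds in which partners learn the intervals.

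Let $a_i$ be the left end of $I_i$, $h_i$ the cell width, and $g_{im}$ the secant slope on cell $m$. The estimated response to a price $\lambda$ is
$$\hat z_i(\lambda)=a_i+h_i\,\#\{m:g_{im}\le\lambda\}.\tag{3}$$

**Step 1 (price grid).** Probe $[0,\delta]$ with one cell, obtaining the slope $\gamma_i$. Compute
$$c=P\gamma,\quad u=|\gamma-c|+\delta\mathbf 1,\quad b=\kappa|Pu|,\quad\rho=u+b,\quad\omega=2P\rho.$$
Set $I_i=[-\rho_i,\rho_i]$ and $\lambda_{ij}=c_i+b_i(2j/J-1)$ for $j=0,\dots,J$.

**Step 2 (pruning).** For passes $s=0,\dots,n-1$, each generator does the following.

1. Probe $I_i$ with $K$ cells. Let $j(i,m)$ be the least $j$ with $\lambda_{ij}\ge g_{im}$, or $J+1$ if there is none. Form $S_i=h_i\sum_m\psi_{j(i,m)}$.
2. Apply $P$ to the numbers $a_i$ and, coordinatewise, to the vectors $S_i$. Put $M_{ij}=(Pa)_i+\phi_j^T(PS)_i$.
3. Let $\mathcal J_i=\{j:|M_{ij}|\le4\omega_iK^{-1-s/2}\}$. If $\mathcal J_i\ne\emptyset$, intersect $I_i$ with the convex hull of the intervals $[\hat z_i(\lambda_{ij})-h_i,\hat z_i(\lambda_{ij})+h_i]$, $j\in\mathcal J_i$.

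**Step 3 (price recovery).** Let $y_i$ be the midpoint of $I_i$. Probe $[y_i,y_i+\delta]$ with one cell, obtaining $\gamma_i'$, and compute $\mu=P\gamma'$.

**Step 4 (new dispatch).** Reset $I_i$ to the interval with center $y_i$ and radius $|\mu_i-\gamma_i'|+\delta$. Repeat $n'$ times: probe $I_i$ with four cells and intersect it with $[\hat z_i(\mu_i)-h_i,\hat z_i(\mu_i)+h_i]$. Let $v_i$ be the final midpoint, and set
$$x^{k+1}=x^k+v-Pv.\tag{4}$$

*Proposition 1:* Every base dispatch and every measured dispatch is balanced.

*Proof:* Update (4) preserves the total because $\mathbf 1^TP=\mathbf 1^T$. During a probe, the deviations cancel within each team. ■

*Remark 1:* Step 2 adapts the pruning principle of [2], [3]. One probe estimates the response to all prices at once, which removes the inner search. The new difficulty is that the averaging error does not shrink with $N$. Generators therefore retain different sets $\mathcal J_i$, and some may discard their optimal output. The analysis shows that these generators carry little total weight, and Steps 3 and 4 repair their errors.

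### B. Convergence Analysis

*Theorem 1:* Let Assumptions 1 and 2 hold, and put $r_0=\max\{\|x(0)-x^*\|_N,\delta_0\}$. Then
$$\|x^k-x^*\|_N\le\kappa^{-k}r_0,\tag{5}$$
and every dispatch measured in stage $k$ is within $\kappa^{5-k}r_0$ of $x^*$ in the same norm. For $\delta_0\le R$ and $\varepsilon\in(0,1)$, the algorithm is $\varepsilon$-accurate after
$$O\Big(\frac K{\ln K}\ln\frac\kappa\varepsilon\Big)\text{ periods}\quad\text{and}\quad O\Big(\sqrt\chi\,\frac{\ln\kappa}{\ln K}\ln\frac\kappa\varepsilon\Big)\text{ rounds},\tag{6}$$
with messages of $O(K^2\ln^6\kappa)$ real numbers. For $K=441$, the dispatch $x(t)$ of the $t$th measurement period satisfies
$$f(x(t))-f(x^*)\le\kappa^{13}e^{-c_0t}\max\Big\{f(x(0))-f(x^*),\ \tfrac12l_1N\delta_0^2\Big\}.\tag{7}$$

*Proof:* We prove (5) by induction. Fix stage $k$, put $r=\kappa^{-k}r_0$, and assume $\|x-x^*\|_N\le r$. Define
$$\zeta=\kappa^{-4}r\ge\delta,\qquad B=\kappa^3r,\qquad d_i(\lambda)=(f_i')^{-1}(\lambda)-x_i.$$
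The difference quotients of $d_i$ lie in $[1/\kappa,1]$. Let $\lambda^*$ be the common value of the $f_i'(x_i^*)$. Then $d^*=x^*-x$ has entries $d_i(\lambda^*)$, and $\langle d^*\rangle=0$ by Proposition 1.

By the mean value theorem, $d_i(g_{im})$ lies in cell $m$. Moreover, $g_{im}\le\lambda$ exactly when $d_i(g_{im})\le d_i(\lambda)$. Hence, with $\Pi_I$ denoting projection onto $I$,
$$|\hat z_i(\lambda)-\Pi_{I_i}(d_i(\lambda))|\le h_i\quad\text{for all }\lambda.\tag{8}$$

*(a) One grid index is nearly optimal.* Since $d_i(\gamma_i)\in[0,\delta]$, we have $|\gamma_i-\lambda^*|\le\kappa(|d_i^*|+\delta)$. It follows in turn that
$$\|\gamma-\lambda^*\mathbf 1\|_N\le2\kappa r,\quad\|u\|_N\le5\kappa r,\quad\|b\|_N\le5\kappa^2r,\quad\|2\rho\|_N\le B.$$
Put $b_0=\kappa\langle u\rangle\le5\kappa^2r$. By (1),
$$\|c-\langle\gamma\rangle\mathbf 1\|_N\le2\eta\kappa r,\qquad\|b-b_0\mathbf 1\|_N\le5\eta\kappa^2r.$$
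The function $\frac1N\sum_id_i$ vanishes at $\lambda^*$ and has slope at least $1/\kappa$. Also $|d_i(\langle\gamma\rangle)|\le|\gamma_i-\langle\gamma\rangle|+\delta$. Therefore
$$|\langle\gamma\rangle-\lambda^*|\le\kappa\big(\langle|\gamma-\langle\gamma\rangle\mathbf 1|\rangle+\delta\big)\le b_0+2\eta\kappa^2r.$$
Choose $j^\circ$ so that $\langle\gamma\rangle+b_0(2j^\circ/J-1)$ is nearest to $\lambda^*$. Then
$$\|\lambda_{\cdot j^\circ}-\lambda^*\mathbf 1\|_N\le b_0/J+9\eta\kappa^2r\le\zeta.$$
With $d_i^\circ=d_i(\lambda_{ij^\circ})$, we obtain
$$\|d^\circ-d^*\|_N\le\zeta,\qquad|\langle d^\circ\rangle|\le\zeta,\qquad|d_i^\circ|\le\delta+|\lambda_{ij^\circ}-\gamma_i|\le\rho_i.\tag{9}$$

*(b) Large averaging errors carry little weight.* In a pass of Step 2, use the intervals held at its start to define
$$z_{ij}=\Pi_{I_i}(d_i(\lambda_{ij})),\qquad\tilde z_{ij}=a_i+\phi_j^TS_i.$$
Lemma 3 gives $|\tilde z_{ij}-\hat z_i(\lambda_{ij})|\le h_i$. Together with (8), this yields
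$$|\tilde z_{ij}-z_{ij}|\le2h_i,\qquad|\tilde z_{ij}|\le2\rho_i.\tag{10}$$
By linearity, $M_{\cdot j}=P\tilde z_{\cdot j}$.

Let $W=\langle2\rho\rangle\le B$. Call generator $i$ *good* if $|\omega_i-W|\le\zeta$ and $|M_{ij}-\langle\tilde z_{\cdot j}\rangle|\le\zeta$ for every $j$ in every pass. Otherwise call it *bad*.

There are $n(J+1)+1\le\kappa^8$ conditions. By (1), (10) and Markov's inequality, each fails for a fraction at most $(\eta B/\zeta)^2=\kappa^{-22}$ of the generators. The bad fraction is thus at most $\kappa^{-14}$, and the Cauchy–Schwarz inequality gives
$$\frac1N\sum_{i\text{ bad}}2\rho_i\le\kappa^{-7}B=\zeta.\tag{11}$$

*(c) The mean width contracts.* Let $W_s=WK^{-s/2}$, and let $s^*$ be the first $s\ge0$ with $W_s<3K\zeta$. Since $W_n\le\kappa^{-7}B=\zeta$, we have $s^*\le n$. We claim that after $s\le s^*$ passes:

- the mean width of the intervals is at most $W_s$;
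- $d_i^\circ\in I_i$ for every good $i$.

For $s=0$ this follows from (9). Suppose it holds for some $s<s^*$, and put $\theta=W_s/K\ge3\zeta$. Then $\langle h\rangle\le\theta$. For good $i$, (10) gives
$$|M_{ij}-\langle z_{\cdot j}\rangle|\le2\theta+\zeta,\tag{12}$$
and the threshold defining $\mathcal J_i$ lies in $[3\theta,5\theta]$.

We have $z_{ij^\circ}=d_i^\circ$ for good $i$, and $|z_{ij^\circ}-d_i^\circ|\le2\rho_i$ for bad $i$. By (9) and (11), $|\langle z_{\cdot j^\circ}\rangle|\le2\zeta$. So (12) gives $|M_{ij^\circ}|\le3\theta$ for good $i$. Hence $j^\circ\in\mathcal J_i$, and by (8) the new interval contains $d_i^\circ$.

Conversely, if $i$ is good and $j\in\mathcal J_i$, then (12) gives $|\langle z_{\cdot j}\rangle|\le8\theta$. Let $j_-$ and $j_+$ be the least and greatest indices satisfying this last inequality. Since $z_{ij}$ is nondecreasing in $j$, the new interval of a good generator lies in
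$$[z_{ij_-}-2h_i,\ z_{ij_+}+2h_i].$$
The differences $z_{ij_+}-z_{ij_-}$ are nonnegative for all $i$, and their mean is at most $16\theta$. Using (11) for the bad generators, the new mean width is at most
$$16\theta+4\theta+\zeta\le21W_s/K\le W_{s+1}.$$
This proves the claim.

Later passes only shrink the intervals. The claim at $s^*$, together with (9) and (11), therefore gives
$$\langle|y-d^*|\rangle\le(3K+2)\zeta.\tag{13}$$

*(d) The error contracts in norm.* We have $|\gamma_i'-\lambda^*|\le\kappa(|y_i-d_i^*|+\delta)$. From (13), $K\le\kappa$ and $|y_i|\le\rho_i$, we get
$$|\langle\gamma'\rangle-\lambda^*|\le4\kappa^2\zeta,\qquad\|\gamma'-\lambda^*\mathbf 1\|_N\le\kappa B.$$
Lemma 1 then gives $\|\mu-\lambda^*\mathbf 1\|_N\le5\kappa^2\zeta$ and $\|\mu-\gamma'\|_N\le2\kappa B$.

Since $d_i(\gamma_i')\in[y_i,y_i+\delta]$, the first interval of Step 4 contains $d_i(\mu_i)$. By (8), each repetition keeps this point and at least halves the width. The errors $v_i-d_i(\mu_i)$ thus have $\|\cdot\|_N$-norm at most $3\kappa B\,2^{-n'}\le\zeta$. Hence $\|v-d^*\|_N\le6\kappa^2\zeta$.

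By (4),
$$x^{k+1}-x^*=(v-d^*)-P(v-d^*)-Pd^*.$$
Because $\langle d^*\rangle=0$, we conclude that
$$\|x^{k+1}-x^*\|_N\le12\kappa^2\zeta+\eta r\le13\kappa^{-2}r\le r/\kappa.$$
This proves (5).

Every deviation probed by generator $i$ has modulus at most $\rho_i+|\mu_i-\gamma_i'|+\delta$. These bounds have $\|\cdot\|_N$-norm at most $3\kappa B$. In a period, each deviation occurs at two generators. So every measured dispatch is within $r+3\sqrt2\kappa B\le\kappa^5r$ of $x^*$.

*(e) Counting.* A stage uses at most
$$3\big(4+n(K+1)+5n'\big)=O(K\ln\kappa/\ln K)$$
periods and
$$(n+5)n_P+2(n+n'+2)=O(\sqrt\chi\ln^2\kappa/\ln K)$$
rounds. Running $\lceil\ln(1/\varepsilon)/\ln\kappa\rceil$ stages gives (6). Lemma 3 gives the message length.

For $K=441$, a stage has at most $C\ln\kappa$ periods, so $\|x(t)-x^*\|_N\le\kappa^6e^{-t/C}r_0$. Every balanced $x$ satisfies $\nabla f(x^*)^T(x-x^*)=0$, and hence
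$$\tfrac12l_1\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac12l_2\|x-x^*\|^2.$$
Applying this to $x(0)$ and $x(t)$ gives (7). ■

*Remark 2:* If a link carries only one number per round, the entries of a message can be sent in turn. For $K=441$ this takes $O(\sqrt\chi\ln^7\kappa\,\ln(\kappa/\varepsilon))$ rounds with the same measurements. The constants throughout are large, and probing may overshoot the current error by a power of $\kappa$. Theorem 1 establishes orders of growth and does not claim a practical advantage at moderate $\kappa$.

### C. Lower Bounds

The lower bounds allow more powerful algorithms. A deterministic algorithm may now know the graph and send messages of any length. Between rounds, each generator may make any number of *calls* at arbitrary points. A call returns the value and all derivatives of the generator's own cost. Neither calls nor outputs need be balanced.

*Theorem 2:* Let $\kappa\ge441$, $\chi\ge228$, $q\ge2$ and $\varepsilon\le(\kappa q)^{-C_0}$.

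1. With two generators, every deterministic $\varepsilon$-accurate algorithm needs $\Omega(\ln(1/\varepsilon))$ calls at some generator in the worst case.
2. There is a graph satisfying Assumption 1 with this $\chi$ on which every deterministic $\varepsilon$-accurate algorithm with at most $q\ln(1/\varepsilon)$ calls per generator needs
$$\Omega\Big(\sqrt\chi\Big(1+\frac{\ln\kappa}{\ln q}\Big)\ln\frac1\varepsilon\Big)\tag{14}$$
rounds in the worst case.

Part 1 is the classical resisting-oracle bound [11], included for completeness. Splitting a hard instance between distant parties follows [6], [12]. Subdivided expanders were used for decentralized lower bounds in [13]; see also [14]. The added ingredient is a scalar adversary whose resolution adapts to the number of calls.

*Proof:* By scaling, take $R=1$. Let $D=0$ and $x(0)=0$. Count each generator's output as one additional call.

*(a) A perturbation step.* Take disjoint groups $\mathcal A,\mathcal B$ of $\ell$ generators each, and call their members *soft*. Soft generators start with cost $x^2$. All others have cost $\kappa x^2/2$ throughout. Put
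$$\nu=2+\frac{2(N-2\ell)}{\kappa\ell}.$$
Let $z$ be the current optimum. We maintain a radius $\varrho$, initially 1, such that every soft cost is infinitely differentiable, satisfies $1\le f_i''\le3$, and has $f_i''=2$ on its *window* $(z_i-\varrho,z_i+\varrho)$.

Fix an infinitely differentiable $\Psi$ with compact support in $(-1,1)$ and $\Psi(\xi)=\xi$ for $|\xi|\le1/2$. Let $A=\max\{1,\sup|\Psi''|\}$. Let $\mathcal C$ consist of at least half of one group, and let $M\ge1$ be an integer. For $j=1,\dots,M$, the $j$th *candidate* replaces $f_i$, $i\in\mathcal C$, by
$$f_i(x)-2\alpha_j\varrho\,\Psi\Big(\frac{x-z_i}\varrho\Big),\qquad\alpha_j=\frac{j\varrho}{4AM}.$$
This changes $f_i$ only inside its window, and changes $f_i''$ by at most $1/2$. On the middle half of the window, it lowers $f_i'$ by $2\alpha_j$ and keeps $f_i''=2$.

Let $\tau=|\mathcal C|/(\ell\nu)\in[1/(2\nu),1/2]$. The optimum moves by

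- $(1-\tau)\alpha_j$ on $\mathcal C$;
- $-\tau\alpha_j$ at the other soft generators;
- $-2\tau\alpha_j/\kappa$ elsewhere.

Indeed, these moves have modulus at most $\varrho/4$, sum to zero, and lower every marginal cost by $2\tau\alpha_j$. Set
$$\varrho^+=\frac\varrho{16A\nu M}.\tag{15}$$
For each soft generator, the $M$ candidate windows of radius $\varrho^+$ are disjoint and lie in the middle half of the old window. The maintained properties therefore persist. Summing the moves gives $|z_i|\le1$ after any number of steps, so every instance constructed is admissible.

*(b) Proof of part 1.* Let $N=2$ and $\ell=1$. Before answering each call of generator 1, apply (a) with $\mathcal C=\{1\}$ and $M=2$. Choose a candidate whose window misses that call. Earlier calls lie outside the window being modified, so their answers remain valid. If generator 1 makes at most $Q$ calls before its output, that output has error at least $(64A)^{-Q-1}$. This proves part 1.

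*(c) The graph.* Let $H=\lfloor\log_2(\kappa q)\rfloor$ and $\ell=\lfloor\sqrt{\chi/228}\rfloor$. By [15], successive 2-lifts of $K_{3,3}$ give a connected 3-regular graph on $6\cdot2^H$ nodes with second Laplacian eigenvalue at least $3-2\sqrt2>1/6$. Replace each edge by a path of $\ell$ edges. The resulting graph has $N\le9\kappa q\ell$ and $\|L\|\le6$.

For $v\in\mathbb R^N$, let $\bar v$ be its mean over the original nodes, and let $V$ be the sum of $(v_i-\bar v)^2$ over those nodes. The spectral gap and the Cauchy–Schwarz inequality along each path give $V\le6\ell\,v^TLv$. Comparing each new node with one end of its path gives
$$\sum_{i=1}^N(v_i-\bar v)^2\le V+6(\ell-1)V+2\ell^2v^TLv\le38\ell^2v^TLv.$$
The nonzero eigenvalues therefore lie in $[1/(38\ell^2),6]\subseteq[6/\chi,6]$.

A ball of radius $H$ in the original graph has fewer than $3\cdot2^H$ nodes, so some two original nodes are at distance at least $H+1$ there. Form $\mathcal A$ and $\mathcal B$ from these two nodes, each with the next $\ell-1$ nodes of an incident path. The groups are at distance at least $\Delta=\ell(H-1)$, and $\nu\le20q$.

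*(d) The adversary.* Suppose the algorithm uses $T$ rounds and at most $Q=q\ln(1/\varepsilon)$ calls per generator before its output. Phase $t\in\{0,\dots,T\}$ consists of the calls made after exactly $t$ rounds. Divide the phases into $E=\lfloor T/\Delta\rfloor+1$ consecutive epochs of at most $\Delta$ phases. The calls of one group in an epoch cannot depend on answers given to the other group in that epoch.

Group $\mathcal A$ is *active* in odd epochs and $\mathcal B$ in even epochs. The other group is *passive*. The *load* of a group is the number of calls made so far by its members inside their own current windows, divided by $\ell$. We ensure that the active group starts every epoch with load at most $1/2$. This holds initially.

In epoch $e$, let $\mathcal C$ be the active members with no earlier call in their windows. Then $|\mathcal C|\ge\ell/2$. Perturbing $\mathcal C$ changes no earlier answer and no passive cost. Hence the passive group's calls in this epoch are the same for every $M$ and every candidate.

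Let $\Lambda_e$ be the passive load at the end of the epoch, computed with the old windows. Apply (a) with $M_e=\lfloor2\Lambda_e\rfloor+1$. Since the candidate windows are disjoint, some candidate leaves passive load at most $\Lambda_e/M_e\le1/2$. Choose it. This gives the required property for the next epoch.

Later perturbations preserve earlier answers, so all these calls belong to the run on the final instance. Windows are nested, and for $e\ge2$ the passive group of epoch $e$ was active in epoch $e-1$. Thus $\Lambda_e$ is at most $1/2$ plus that group's calls per member in epochs $e-1$ and $e$. The same holds for $e=1$, with epoch 0 empty. Each call is counted at most once in these bounds, so
$$\sum_{e=1}^EM_e\le2E+4(Q+1).$$
By (15) and the arithmetic–geometric mean inequality, the final radius satisfies
$$\varrho\ge\Big[16A\nu\Big(2+\frac{4(Q+1)}E\Big)\Big]^{-E}.\tag{16}$$

At least $\ell/2$ members of the last passive group have outputs outside their final windows. Accuracy therefore requires
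$$\varepsilon\ge\varrho\sqrt{\ell/(2N)}\ge\varrho/\sqrt{18\kappa q}.$$
For $C_0\ge2$ this implies $\varrho\le\sqrt\varepsilon$. Put $X=\ln(1/\varepsilon)/E$. Then (16) gives
$$X/2\le\ln\big(320Aq(2+8qX)\big)\le\ln(2560Aq^2)+\ln(1+X),$$
so $X\le C_1\ln q$. If also $C_0\ge2C_1$, then $E\ge2$, and
$$T\ge(E-1)\Delta\ge\frac{\Delta\ln(1/\varepsilon)}{2C_1\ln q}.$$
Since $\Delta=\Omega(\sqrt\chi\ln(\kappa q))$, this is (14). ■

*Corollary 1:* Let $\kappa\ge441$, $\chi\ge228$, $q\ge q_0$ and $\varepsilon\le(\kappa q)^{-C_0}$. Consider deterministic $\varepsilon$-accurate algorithms with vector messages and at most $q\ln(1/\varepsilon)$ measurement periods. Their optimal number of rounds, in the worst case under Assumptions 1 and 2, is
$$\Theta\Big(\sqrt\chi\Big(1+\frac{\ln\kappa}{\ln q}\Big)\ln\frac1\varepsilon\Big).$$

*Proof:* Theorem 2 gives the lower bound. For the upper bound, take $K=\min\{\lfloor\kappa\rfloor,\lfloor\sqrt q\rfloor\}$ in (6). The number of periods is $O(\sqrt q\ln(1/\varepsilon))$. If $q_0$ is large enough, this is within the budget and $K\ge441$. ■

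## IV. ILLUSTRATIVE EXAMPLES

Both examples follow from the theorems. No simulations are reported.

*Example 1 (Two points on the trade-off):* Table I lists costs per unit of $\ln(1/\varepsilon)$, for large $\kappa$ and small $\varepsilon$.

**TABLE I.** Comparison of Guarantees

| Method | Information used | Calls per generator | Rounds |
|---|---|---|---|
| [1] | values | $O(\kappa\chi^2)$ | $O(\kappa\chi^2)$ |
| [7] | gradients | $O(\sqrt\kappa)$ | $O(\sqrt{\kappa\chi})$ |
| Theorem 1, $K=441$ | values at balanced dispatches | $O(1)$ | $O(\sqrt\chi\ln\kappa)$ |
| Theorem 1, $K=\lceil\kappa^{1/4}\rceil$ | values at balanced dispatches | $O(\kappa^{1/4})$ | $O(\sqrt\chi)$ |

The last two rows use the vector messages of Theorem 1. By Corollary 1, the factor $\ln\kappa$ in the third row is unavoidable for deterministic algorithms. Removing it requires $q=\kappa^{\Omega(1)}$.

*Example 2 (Plug and play):* A stage inherits only a balanced dispatch and the value of $\delta$. Between stages, a generator may leave by handing its output to a neighbor, or join with zero output. If the new system satisfies Assumptions 1 and 2 with the same bounds, and the teams are reassigned, Theorem 1 applies from that stage onward.

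## V. CONCLUSION

Scalar DRA with smooth, strongly convex costs can be solved from exact cost values at balanced dispatches, with a linear rate per measurement that depends on neither the costs nor the network. For deterministic algorithms, Corollary 1 determines the worst-case communication needed under each measurement budget in its range, up to absolute constants. The corresponding trade-offs with randomization, scalar messages, noisy measurements or capacity limits are not settled here.
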